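# Semantic Minimality Is Undecidable for Signature-Based ALC Abduction with Existentially Quantified Individuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Signature-based ABox abduction explains an observation by assertions over a given vocabulary. Among the many possible hypotheses, one wants either one that assumes as little as possible or a small one. We show that the first goal cannot be met algorithmically once fresh individuals are allowed. Suppose they are read as existentially quantified, and hypotheses are compared by entailment relative to the knowledge base. Then in ALC and ALCI it is Π⁰₁-complete to recognise a semantically minimal hypothesis, Σ⁰₂-complete to tell whether one exists, and undecidable whether some ABox hypothesis follows from all others. This holds with and without complex concepts. If fresh individuals are instead read as constants, the existence of a semantically minimal hypothesis with complex concepts is undecidable in EL. For the second goal, we show that abduction with complex concepts and a binary size bound is ExpSpace-complete from ALC to ALCQI.

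## 1 Introduction

A description logic (DL) knowledge base (KB) combines an ontology with facts. When an observation does not follow from the KB, abduction looks for further facts, a *hypothesis*, from which it would follow [Elsenbroich et al., 2006]. In signature-based abduction, the hypothesis must use a prescribed vocabulary. A hypothesis that assumes more than necessary can misdirect a diagnosis, so it matters which one is returned.

For example, suppose that a well is contaminated and that the ontology contains

> Tannery ⊑ ∃emits.Chromium,  ∃near.∃emits.Chromium ⊑ Contaminated.

Two hypotheses for Contaminated(*well*) are

> {near(*well*, x), Tannery(x)} and {near(*well*, y), emits(y, z), Chromium(z)}.

The second assumes less, since it does not commit to a tannery. To see this formally, we have to read the fresh individuals x, y, z as existentially quantified. No substitution of individuals shows it, because z corresponds to an element that only the ontology provides. This reading is also the one used for quantified ABoxes [Baader et al., 2020].

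Koopmann [2021] studied the complexity of signature-based abduction with fresh individuals and complex concepts. Deciding whether *some* hypothesis exists is in P for EL, and is coNExpTime-complete for flat hypotheses in ALCI. For ALC with complex concepts, he gives an N2ExpTime^NP upper bound. He names four criteria for preferring a hypothesis: subset minimality, semantic minimality, completeness and size. A subset-minimal hypothesis exists whenever any hypothesis does. The two semantic criteria are not analysed there. For size, he proves a 2ExpTime upper bound for ALCQI and conjectures that it is tight.

The semantic criteria are the goal of several practical methods. Del-Pinto and Schmidt [2019] and Koopmann et al. [2020] pursue them in languages with disjunctions of axioms. Klarman et al. [2011] and Du et al. [2014] keep to ABoxes, restrict the DL, and compare fresh individuals by substitution. Recent work on abduction under repair semantics excludes fresh individuals [Haak et al., 2026]. In the related setting of fitting conjunctive queries without an ontology, weakly most-general solutions can be recognised in NP, and their existence is decidable in ExpTime [ten Cate et al., 2023]. One might therefore expect optimal ALC hypotheses to be expensive but computable. For the semantic criteria, this is false.

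The closest technical result is due to Botoeva et al. [2019]. They show that inseparability of ALC KBs is undecidable for conjunctive queries, by forcing one query to match different models at different offsets. Our Lemma 3 is a variant of their construction. They also show that the problem becomes decidable for *unions* of queries. This points to our main obstacle: complex concepts express disjunctions, and can coordinate them across individuals. We therefore need to control arbitrary concept assertions, and to rule out every unintended optimal hypothesis.

Our results are the following. The first two use the existential reading and hold for ALC and ALCI, with or without complex concepts.

1. Recognising semantically minimal hypotheses is Π⁰₁-complete, even for a fixed abduction problem. Their existence is Σ⁰₂-complete.
2. The existence of a complete ABox hypothesis is undecidable.
3. If fresh individuals are read as constants, the existence of a semantically minimal hypothesis is undecidable for EL with complex concepts.
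4. Size-restricted abduction with complex concepts and a binary bound is ExpSpace-complete from ALC to ALCQI. Thus the conjecture above fails unless ExpSpace = 2ExpTime.

Three proofs are deferred to the appendix.

## 2 Description Logics and Optimal Hypotheses

We use the standard syntax and semantics [Baader et al., 2017], without the unique name assumption. EL concepts are built from concept names and ⊤ using ⊓ and ∃r.C. ALC adds negation, and hence ⊔ and ∀r.C. The letters I, F and Q indicate inverse roles, concepts ≤1R.⊤ and concepts ≤mR.C, respectively.

A KB is a finite set of concept inclusions (CIs) C ⊑ D and assertions C(a) and r(a,b). An ABox contains only assertions. It is *flat* if all its concepts are names. We write ind(·) and sub(·) for the sets of individuals and subconcepts. The function size(·) counts symbols, with numbers in binary. When the interpretation is clear, we identify names with their interpretations.

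**Definition 1** [Koopmann, 2021]. An *ℒ abduction problem* ⟨K, Φ, Σ⟩ consists of an ℒ KB K, an ℒ ABox Φ, and a finite set Σ of concept and role names. A *hypothesis* is an ℒ ABox H over Σ such that K ∪ H is consistent and entails Φ. In the *flat* variant, only flat hypotheses are considered. The *size-restricted* variant asks, for a number n given in binary, whether there is a hypothesis of size at most n.

Individuals outside ind(K ∪ Φ) are *fresh*. We write I ⊨ ∃H if I becomes a model of H after reinterpreting fresh individuals.

**Definition 2.** Let H′ ⪯ H if every model of K ∪ H satisfies ∃H′. A hypothesis H is *semantically minimal* if H′ ⪯ H implies H ⪯ H′ for every hypothesis H′. It is *complete* if H ⪯ H′ for every hypothesis H′.

The relation ⪯ is a preorder. It is decidable for ALCI: after introducing names for complex concepts, it is conjunctive query entailment [Glimm et al., 2008].

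A *walk* in I is a sequence d₀R₁d₁…Rₖdₖ with (dᵢ₋₁,dᵢ) ∈ Rᵢ, where each Rᵢ is a role name or an inverse role. It *backtracks* if dᵢ₋₁ = dᵢ₊₁ and Rᵢ₊₁ is the inverse of Rᵢ for some i.

Let I be a model of an ALCI KB ℬ. The *unravelling* of I for ℬ has as elements the sequences xR₁d₁…Rₖdₖ, for x ∈ ind(ℬ) and k ≥ 0, that describe walks in I. Each individual denotes itself. The edges are those asserted in ℬ, together with an R-edge from w to wRd for each element wRd. Let π map each sequence to the end of its walk. Concept names are pulled back along π. The map π preserves edges and is a two-way bisimulation. It therefore preserves all ALCI concepts, and the unravelling is a model of ℬ.

**Lemma 1.** *In an unravelling for ℬ, every non-backtracking walk between individuals is* asserted: *it visits only individuals and follows role assertions of ℬ.*

*Proof.* Otherwise, take a longest sequence visited by the walk. It is not an individual, so the walk enters and leaves it by the single edge to its parent. This is a backtrack. ∎

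## 3 Encoding Computations in Hypotheses

We first represent computations as words that are compatible with a shifted copy of themselves.

**Definition 3.** A *shift system* ⟨Λ, L, V⟩ has the following components.

- Λ is a finite alphabet in which each letter λ has a parity par(λ) ∈ {0,1}. There are two *end letters* ⊣₀ and ⊣₁, of parity 0 and 1. Among the other letters, some are *marked*, and some of parity 1 are *initial*.
- L is a nonempty regular language. In each u₁…uₘ ∈ L, the letter uᵢ has parity i mod 2. An initial letter occurs exactly at position 1, and an end letter exactly at position m. Exactly one position, called mark(u), carries a marked letter.
- V is a set of pairs of non-end letters of different parity.

A word u₁…uₘ ∈ L is a *solution* if there is an s with 1 ≤ s ≤ m−2 such that (uᵢ,uᵢ₊ₛ) ∈ V for all 1 ≤ i < m−s.

**Lemma 2.** *From a deterministic Turing machine M, one can compute a shift system that, for each n ≥ 1, has a solution u with mark(u) = n iff M halts on input n.*

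The proof is in Appendix A. Fix M and its shift system. We use the letters as role names, together with role names r, g and concept names E, P, Q. Abbreviate E ⊓ P ⊓ Q by F, and ∃λ.F by ⟨λ⟩. An element of ⟨λ⟩ *offers* λ. A word u₁…uₘ is *readable from* d₀ if there is an r-path d₀,…,dₘ inside F on which dᵢ offers uᵢ for all i ≥ 1.

Let T_tree consist of the following CIs, for (p,q) ∈ V and j ∈ {0,1}:

> Root ⊑ F ⊓ ⨅{⟨λ⟩ | λ is not an end letter} ⊓ ⨅{∃r.N(p′,q′) | (p′,q′) ∈ V, p′ initial}
>
> N(p,q) ⊑ F ⊓ ⟨p⟩ ⊓ ⟨q⟩ ⊓ ⨅{∃r.N(p′,q′) | (p′,q′) ∈ V, par(p′) ≠ par(p)}
>
> N(p,q) ⊑ ∃r.Stopⱼ ⊔ ∃r.Go₁₋ⱼ, where j = par(p)
>
> Stopⱼ ⊑ F ⊓ ⟨⊣ⱼ⟩
>
> Goⱼ ⊑ F ⊓ ⨅{⟨λ⟩ | par(λ) = j} ⊓ ∃r.Go₁₋ⱼ

Here each N(p,q) is a concept name. Starting from an element of Root, create a separate successor for each existential restriction. The *N-nodes* so obtained correspond to the nonempty sequences (p₁,q₁)…(pₖ,qₖ) over V in which p₁ is initial and par(pᵢ) = i mod 2.

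Let σ choose Stop or Go at every N-node. We write 𝔗_σ for the resulting tree, with an r-loop added at its root. It is a model of T_tree, all its elements are in F, and each target of a letter edge has only one predecessor.

**Lemma 3.** *Let u ∈ L.*

*(a) If u is a solution, then in every model of T_tree it is readable from every element of Root that has an r-loop.*

*(b) If u is readable from the root of every 𝔗_σ, then u is a solution.*

*Proof.* (a) Let s be the shift and put k = m−1−s. Since V relates letters of different parity, s is odd. The axioms give an r-path from the element of Root through elements x₁,…,xₖ with xᵢ ∈ N(uᵢ,uᵢ₊ₛ).

If xₖ satisfies the Go disjunct, read u₁…uₖ on this path and the remaining letters on the Go chain. Otherwise, read u₁…uₛ on the loop, the next k letters on the path, and uₘ at the Stop successor. The last step is possible because m ≡ k mod 2.

(b) Only Stop and Go nodes offer end letters. A reading of u therefore takes the loop some number of times, descends to an N-node x, and continues at the Stop or Go successor of x. Call x *Stop-good* if such a reading exists when σ chooses Stop at x, and define *Go-good* likewise. Neither property depends on the choices at other nodes.

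Some x = (p₁,q₁)…(pₖ,qₖ) has both properties. Otherwise, σ could choose a failing option at every node, and u would not be readable in 𝔗_σ.

Suppose the Go reading through x takes the loop t times. Then uₜ₊ₖ₊₁ has parity k+1 mod 2, so t is even. By parity, uₜ₊ᵢ = pᵢ for all i ≤ k. Since p₁ is initial, t = 0.

Suppose the Stop reading takes the loop s times. Then m = s+k+1, and uₘ has parity k mod 2. Thus s is odd and uₛ₊ᵢ = qᵢ for all i ≤ k. Hence (uᵢ,uᵢ₊ₛ) ∈ V for all i ≤ k = m−1−s. ∎

A concept assertion could say that one of several words is readable, without committing to any of them. The following notion lets us force a single word into the role assertions of a hypothesis. Fix an individual a.

**Definition 4.** A *tour* for u ∈ L is a walk from a to a inside E with role sequence

> gⁱ (r u₁ u₁⁻) ⋯ (r uₘ uₘ⁻) (r⁻)ʲ (g⁻)ᵏ  (i, j, k ≥ 0),

in which each step uₗ starts in P and each step uₗ⁻ ends in Q. The flat ABox W_u describes the tour for u with i = k = 1 and j = m whose inner elements are distinct fresh individuals. It contains exactly the required assertions.

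Tours are recognised by a finite automaton whose transitions follow roles or test E, P or Q. Let c be its number of states. The set T_tour has a concept name for each state. It contains O_a ⊑ S for the initial state S, where O_a is a new concept name, and S ⊑ Tour for each final state S. For a transition from S to S′, it contains

- S ⊑ ∀ρ.S′ if the transition follows the role name ρ,
- ∃ρ.S ⊑ S′ if it follows ρ⁻, and
- S ⊓ X ⊑ S′ if it tests X.

**Lemma 4.**

*(a) A tour that avoids P ⊓ Q does not backtrack.*

*(b) If a model of T_tour with a ∈ O_a has a tour, then a ∈ Tour. The converse holds if O_a = {a} and the states and Tour have their least possible extensions.*

*(c) If there is a tour within a set of N elements, then there is one of length at most cN.*

*(d) If a ∈ E and u ∈ L is readable from a g-successor of a, then ∃W_u holds.*

*Proof.* For (a), the only consecutive mutually inverse roles are the factors uₗuₗ⁻, which lead from P to Q. Part (b) follows by induction on runs and on derivations. For (c), a shortest accepting run repeats no pair of a state and an element. For (d), follow the reading, move to each letter successor and back, and return along the reading. ∎

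## 4 Semantically Minimal Abduction

**Theorem 1.** *For ALC and ALCI, in both the flat and the general variant, the following hold.*

1. *Deciding whether a given hypothesis is semantically minimal is Π⁰₁-complete, even for a fixed abduction problem.*
2. *Deciding whether a semantically minimal hypothesis exists is Σ⁰₂-complete.*

The upper bounds hold because ⪯ and the property of being a hypothesis are decidable. For the lower bounds, let Φ = {Goal(a)} and Σ = {A, E, P, Q, g, r} ∪ Λ. The ALC KB K has four parts.

**(K1)** g(a,a), g(a,e), r(e,e), O_a(a), O_b(b) and O_e(e).

**(K2)** ⊤ ⊑ E and A ≡ P ⊓ Q, together with A ⊑ ∀ρ.A and ∃ρ.A ⊑ A for every role name ρ ∈ Σ.

**(K3)** T_tree and

> O_a ⊓ A ⊑ In ⊔ ∀g.(¬O_e ⊔ Root)
>
> In ⊑ F ⊓ ∃r.⊤ ⊓ ∀r.In ⊓ ⨅{⟨λ⟩ | λ unmarked}
>
> In ⊓ O_b ⊑ ⨅{⟨λ⟩ | λ marked}.

**(K4)** T_tour, O_b ⊑ B, ∃r.B ⊑ B and B ⊓ (A ⊔ Tour) ⊑ Goal.

We call the automaton states, Tour, B and Goal the *detector names*. Part (K2) ensures that a backtracking tour implies A(a). Together with Lemmas 1 and 4(a), this gives:

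> (∗) In an unravelling that satisfies K and has a ∉ A, every tour is asserted.

**Lemma 5.** *An ABox H over Σ that is consistent with K is a hypothesis iff*

*(i) its role assertions contain an r-path from a to b, and*

*(ii) every model of K ∪ H with a ∉ A has a tour.*

*Proof.* The conditions suffice by (K4). Conversely, let H be a hypothesis and take a model of K ∪ H. Shrink each O_x to {x}, and give the detector names the least extensions satisfying (K4). The result is still a model of K ∪ H, so a ∈ Goal. Hence there is an r-path from a to b, and either a ∈ A or there is a tour. This proves (ii).

Applying the argument to an unravelling yields an asserted r-path, by Lemma 1. A shortest such path does not use r(e,e), and so lies in H. ∎

Let Pathₙ be an r-path of length n from a to b through fresh individuals, and put

> Hₙ = {A(a)} ∪ Pathₙ.

We use two kinds of models of K ∪ Hₙ. Both start from the individuals and their asserted edges.

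- In I_in, attach an infinite r-chain to b and let In consist of the path and the chain. Add a separate leaf for each letter that these elements must offer.
- In I_σ, identify e with the root of 𝔗_σ and leave In empty.

In both, O_x = {x}, and A, E, P, Q and the detector names hold everywhere. By Lemma 5, Hₙ is a hypothesis.

**Lemma 6.** *If M halts on n, there is a flat hypothesis Gₙ ⪯ Hₙ with K ∪ Gₙ ⊭ A(a).*

*Proof.* Take a solution u with mark(u) = n, and let Gₙ = W_u ∪ Pathₙ, with disjoint fresh individuals. No individual is asserted to be in both P and Q. We thus obtain a model of K ∪ Gₙ with A empty by taking the asserted facts and making E and the detector names hold everywhere. By Lemma 5, Gₙ is a hypothesis.

In a model of K ∪ Hₙ, either e ∈ Root or a ∈ In. In the first case, u is readable from e by Lemma 3(a). In the second, u is readable from a by following Pathₙ and continuing beyond b, since its marked letter falls on b. Both a and e are g-successors of a, so Lemma 4(d) gives ∃W_u. ∎

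**Lemma 7.** *If M does not halt on n, then Hₙ is semantically minimal.*

*Proof.* Let H ⪯ Hₙ be a hypothesis. Then I_in and all I_σ satisfy ∃H. By Lemma 5, H contains an r-path from a to b. Its image in I_in shows that it has length n. To obtain Hₙ ⪯ H, it remains to prove K ∪ H ⊨ A(a).

Suppose not, and unravel a model of K ∪ H with a ∉ A. By Lemma 5 and (∗), it has an asserted tour for some u ∈ L. Its role sequence therefore labels a walk from a in I_in and in every I_σ. In these models, each factor uₗuₗ⁻ returns to its starting point. So in each of them, u is readable from a or from e.

In I_in, no r-successor of e offers a letter, so u is read from a. Only b offers marked letters, whence mark(u) = n. In I_σ, no r-successor of a offers a letter, so u is read from e. By Lemma 3(b), u is a solution. Thus M halts on n, a contradiction. ∎

It remains to deal with hypotheses that do not entail A(a). We weaken them without inspecting their concepts, by moving them away from a.

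**Lemma 8.** *No hypothesis H with K ∪ H ⊭ A(a) is semantically minimal.*

*Proof.* Put ℓ = c·|ind(K ∪ H)|. Every model of K that satisfies ∃H and has a ∉ A contains a tour of length at most ℓ. To see this, turn it into a model of K ∪ H and unravel it. Then apply Lemma 5, (∗) and Lemma 4(c), and project the tour along π.

Let n be the length of an r-path from a to b in H. Define H′ as the union of three parts:

1. H and the three role assertions of (K1), with a, b, e replaced by new individuals a°, b°, e°;
2. a g-path of length ℓ+1 from a to a° through new individuals;
3. a copy of Pathₙ with new inner individuals.

If H is flat, so is H′. Every model of K ∪ H satisfies ∃H′: send x° to x, the g-path to the loop at a, and Pathₙ to the path in H. Thus H′ ⪯ H, and K ∪ H′ has a model with a ∉ A.

To show that H′ is a hypothesis, we only need to check Lemma 5(ii). Let I be a model of K ∪ H′ with a ∉ A. By (K2), a° ∉ A. Reinterpret a, b, e as a°, b°, e°, and make each O_x the corresponding singleton. Make In and the concept names of T_tree outside Σ empty, and let the detector names hold everywhere. The result is a model of K ∪ H, so it has a tour. Extending this tour by the g-path at the start and its reverse at the end gives a tour in I.

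Finally, unravel a model of K ∪ H′ with a ∉ A. By (∗), all its tours are asserted. Asserted letter edges occur only in part 1, which can be reached from a only through part 2. All tours are therefore longer than ℓ, and ∃H fails in this model. Hence H ⪯ H′ does not hold. ∎

*Proof of Theorem 1.* By Lemmas 6 and 7, Hₙ is semantically minimal iff M does not halt on n. A fixed M with a Σ⁰₁-complete halting set gives the first claim.

Now suppose that M halts on every input, and let H be any hypothesis. If K ∪ H ⊭ A(a), then H is not minimal by Lemma 8. Otherwise, Lemma 5 gives Hₙ ⪯ H for some n. Then Gₙ ⪯ H, and the converse fails because K ∪ Gₙ ⊭ A(a). So a semantically minimal hypothesis exists iff M fails to halt on some input. This property is Σ⁰₂-complete [Soare, 1987]. The argument also applies when all hypotheses are required to be flat. ∎

**Corollary 1.** *There is an ALC abduction problem whose semantically minimal hypotheses cannot be recursively enumerated, even up to equivalence. Moreover, no computable function of an ALC abduction problem bounds the size of its smallest semantically minimal hypothesis, when one exists.*

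*Proof.* Equivalence is decidable, so an enumeration would make a Π⁰₁-complete set recursively enumerable. A computable size bound would put the existence problem in Π⁰₁. ∎

## 5 Complete Abduction

**Theorem 2.** *For ALC and ALCI, in both the flat and the general variant, it is undecidable whether a complete hypothesis exists. When one exists, the size of the smallest has no computable bound.*

We keep Φ and Σ. The new KB K′ contains T_tree, T_tour and the following axioms.

**(C1)** g(a,e), r(e,e), g(a,c₁), and ρ(x,y) for all x, y ∈ {c₁,c₂} and ρ ∈ {r} ∪ Λ.

**(C2)** O_a(a), O_e(e), O₁(c₁) and O₂(c₂).

**(C3)** O_a ⊓ (A ⊔ Tour) ⊑ Goal ⊓ E ⊓ (∀g.(¬O_e ⊔ Root) ⊔ ∀g.(¬O₁ ⊔ U)).

**(C4)** U ⊑ E ⊓ P ⊓ ∀r.(¬O₂ ⊔ (E ⊓ Q)).

A model with a ∈ E and c₁ ∈ U satisfies ∃W_u for every u ∈ L. Indeed, we can send the individuals asserted to be in Q to c₂, and all other fresh individuals to c₁.

**Lemma 9.** *Let H be a hypothesis. Every model of H and (C1) with a ∉ A has a tour.*

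*Proof.* Otherwise, interpret the names in (C2) as singletons, give the states and Tour their least extensions, and make all other names outside Σ empty. The result is a model of K′ ∪ H with a ∉ Goal. ∎

We next build models that concept assertions cannot use to coordinate a choice between different tours. Start with the following Σ-structures, each containing the edges of (C1).

- 𝔅₀ has domain {a,e,c₁,c₂}, with E = {a,c₁,c₂}, P = {c₁}, Q = {c₂} and A empty.
- In 𝔅_σ, the element e is the root of 𝔗_σ. The tree elements are in E, P and Q, the element a is in A and E, and there are no other memberships.

Call an element *dark* if it is not in E. Let 𝔘 be the disjoint union of all these structures, extended by every Σ-edge with at least one dark endpoint. It has two useful properties:

- Any permutation of the dark elements is an automorphism, so all dark elements satisfy the same Σ-concepts.
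- A walk inside E stays in one 𝔅ᵢ and uses only its original edges.

For each index i, expand 𝔘 to a model Jᵢ of K′ as follows. Interpret the individuals in 𝔅ᵢ and the names in (C2) as singletons. Let the states, Tour and Goal hold everywhere. For i = 0, put U = {c₁}. For i = σ, interpret Root, N, Stop and Go as in 𝔗_σ. All remaining names outside Σ are empty.

Each J_σ satisfies A(a), and J₀ satisfies every ∃W_u. By (C3), {A(a)} and all W_u with u ∈ L are therefore flat hypotheses.

*Proof of Theorem 2.* We show that a complete hypothesis exists iff the shift system has a solution. By Lemma 2, this holds iff M halts on some input, which is undecidable.

Let u be a solution and H a hypothesis. By Lemmas 9 and 4(b), axiom (C3) applies to a in every model of K′ ∪ H. If e ∈ Root, then ∃W_u holds by Lemmas 3(a) and 4(d). Otherwise c₁ ∈ U, and again ∃W_u holds. So W_u is complete.

Conversely, let H be complete. Each Jᵢ satisfies ∃H′ for some flat hypothesis H′, and hence satisfies ∃H. Let hᵢ : ind(K′ ∪ H) → 𝔘 be a witnessing assignment. Fix a dark element o and define

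> h(x) = h₀(x) if hᵢ(x) ∈ E for every i, and h(x) = o otherwise.

This assignment satisfies H and (C1). A concept assertion about x holds either because h(x) = h₀(x), or because it holds at some dark element hᵢ(x) and hence at o. A role assertion holds either because h agrees with h₀ on both ends, or because one end is dark.

Unravel this model of H and (C1). Since h(a) = h₀(a) ∉ A, Lemma 9 gives a tour for some u. The projection of any such tour to 𝔘 stays in 𝔅₀, where P and Q are disjoint. By Lemmas 4(a) and 1, the tour is asserted.

Every individual x on the tour has h(x) ∈ E, and hence h_σ(x) ∈ E for all σ. So h_σ maps the tour to a walk inside the E-part of 𝔅_σ. This walk must begin with the edge g(a,e) and then read u from the root of 𝔗_σ. By Lemma 3(b), u is a solution.

By Lemma 4(c), the tour can be chosen of length at most c·|ind(K′ ∪ H)|. A computable bound on size(H) would thus bound the length of a shortest solution, and make its existence decidable. ∎

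The lower bounds in Theorems 1 and 2 persist if hypotheses may also contain CIs or fixpoint concepts over Σ. These are preserved by unravelling and mention no individuals, so the proofs apply unchanged.

## 6 Fresh Individuals as Constants

One may instead compare hypotheses without quantifying their individuals. Call a hypothesis H *literally minimal* if K ∪ H ⊨ H′ implies K ∪ H′ ⊨ H for every hypothesis H′. This order also leads to undecidability, in a DL where finding some hypothesis is tractable.

**Theorem 3.** *For EL abduction with fresh individuals and complex concepts, it is undecidable whether a literally minimal hypothesis exists.*

The idea is as follows. Under A ⊑ ∃s.A, the assertions A(v), (∃s.A)(v), (∃s.∃s.A)(v), … become strictly weaker. We require one of them at every relevant individual v. In a literally minimal hypothesis, A(v) itself must then be both present and indispensable. We arrange that it is indispensable only if certain paths from v return to v, and these paths close the cells of a grid. Minimality thus takes over the part played by functional roles in the undecidability proof for query emptiness of Baader et al. [2016]. The proof is in Appendix B.

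## 7 Size-Restricted Abduction

**Theorem 4.** *For ALC, ALCI, ALCF, ALCQ and ALCQI, size-restricted abduction with complex concepts is ExpSpace-complete, whether or not fresh individuals are allowed. It is already ExpSpace-hard to distinguish instances that have a hypothesis within the bound from instances that have no hypothesis.*

The upper bound uses the fact that a hypothesis can be exponentially large but adds no CIs.

**Lemma 10.** *Consistency of an ALCQI KB with CIs 𝒯 and assertions 𝒜, possibly including negated role assertions, is decidable in space polynomial in size(𝒜) + 2^size(𝒯).*

The proof is in Appendix C. To obtain the upper bound, enumerate all candidates H of size at most n, up to renaming fresh individuals. Check that K ∪ H is consistent and that K ∪ H ∪ {¬α} is inconsistent for each α ∈ Φ. By Lemma 10, this takes exponential space.

For the lower bound, we use names outside Σ to search for an error, an idea from Ghilardi et al. [2006] that Koopmann [2021] also uses.

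*Proof of the lower bound.* ExpSpace equals alternating exponential time [Chandra et al., 1981]. Consider a one-tape alternating machine with two transition functions. The existential player chooses between them at odd steps, and the universal player at even steps. On input x, the machine uses fewer than N = 2ᵖ steps and cells, where p is polynomial in |x| and N > |x|+3. Halting configurations repeat.

Write a computation as N rows, numbered from 0, each consisting of # followed by N−1 cells. Let Γ be the alphabet of these rows. There are functions f₀, f₁ : Γ³ → Γ that give, for either choice, the next content of a cell from the cell and its two neighbours. Both preserve #.

Put Φ = {Goal(a)} and Σ = {r, Ch} ∪ {S_γ | γ ∈ Γ}. The name Ch records the choice that produced the current row. Outside Σ, we use a name Act, a 2p-bit counter for row and column, and a p-bit counter Z. Let Inner say that an element is in Act and that its position counter is not maximal. The following conditions are expressible by ALC axioms of polynomial size.

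1. The individual a is in Act and has position 0. Every Inner element has an r-successor. All its r-successors are in Act, with the position increased by one and Z increased by one modulo N.
2. Each element of Act satisfies exactly one S_γ. Column 0 contains #, row 0 is the initial configuration, and no rejecting state occurs.
3. Ch is preserved along r within a row. An Inner element at the end of an odd row has r-successors with and without Ch.

For w ∈ Γ³, let Next_w be (¬Ch ⊓ S_{f₀(w)}) ⊔ (Ch ⊓ S_{f₁(w)}). A *fault* is an r-path a = d₀,…,d_{l+N+1} with l+N+1 < N² such that d_l, d_{l+1}, d_{l+2} spell some w and d_{l+N+1} ∉ Next_w.

Conditions 1–3 have a model without faults iff x is accepted. An accepting strategy, written cell by cell as a tree, is such a model. Conversely, the paths of length N²−1 from a in such a model spell correct non-rejecting computations, and both choices are present at every universal step.

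The KB K consists of conditions 1–3, the assertion (Goal ⊔ Seek)(a), and

> Seek ⊑ Inner ⊓ (∃r.Seek ⊔ ⨆_{αβγ} (S_α ⊓ ∃r.(Inner ⊓ S_β ⊓ ∃r.(S_γ ⊓ [Z=0] ⊓ Y_{αβγ}))))
>
> Y_w ⊓ ¬[Z=N−1] ⊑ Inner ⊓ ∃r.Y_w
>
> Y_w ⊓ [Z=N−1] ⊑ ¬Next_w.

A model with a ∈ Seek has a fault, since the position counter prevents the search from continuing forever. Conversely, a model with a fault can be changed outside Σ into a model with Goal empty. Set Z to the position minus l+2, modulo N. Put Seek = {d₀,…,d_l} and Y_w = {d_{l+2},…,d_{l+N+1}}, and make the other Y-names empty.

It follows that for any hypothesis H, the models of K ∪ H have no faults. So if a hypothesis exists, x is accepted.

Now consider the assertions

> (∀rˡ.(¬S_α ⊔ ∀r.(¬S_β ⊔ ∀r.(¬S_γ ⊔ ∀r^{N−1}.Next_{αβγ}))))(a)

for all αβγ ∈ Γ³ and all l with l+N+1 < N², where exponents denote nested restrictions. They say exactly that there is no fault. If x is accepted, they form an ALC hypothesis without fresh individuals. Its size is at most n = c′|Γ|³N⁴ for an absolute constant c′, and n can be written in binary in polynomial time. ∎

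## 8 Outlook

Under the existential reading, a terminating method for ALC that guarantees semantically minimal ABox hypotheses, and finds one whenever one exists, has to restrict its inputs or the hypotheses it compares. Our reductions for this reading use disjunction in the KB, so Horn DLs are a natural case to study next. We have not settled the order based on substitutions, nor literal minimality for ALC hypotheses. For complete hypotheses, our results place the existence problem between Σ⁰₁-hardness and membership in Σ⁰₂, and we leave its exact degree open.

## References

- F. Baader, M. Bienvenu, C. Lutz, F. Wolter. Query and predicate emptiness in ontology-based data access. *JAIR* 56, 2016.
- F. Baader, I. Horrocks, C. Lutz, U. Sattler. *An Introduction to Description Logic.* Cambridge University Press, 2017.
- F. Baader, F. Kriegel, A. Nuradiansyah, R. Peñaloza. Computing compliant anonymisations of quantified ABoxes w.r.t. EL policies. *ISWC*, 2020.
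- E. Botoeva, C. Lutz, V. Ryzhikov, F. Wolter, M. Zakharyaschev. Query inseparability for ALC ontologies. *Artificial Intelligence* 272, 2019.
- B. ten Cate, V. Dalmau, M. Funk, C. Lutz. Extremal fitting problems for conjunctive queries. *PODS*, 2023.
- A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *JACM* 28(1), 1981.
- W. Del-Pinto, R. A. Schmidt. ABox abduction via forgetting in ALC. *AAAI*, 2019.
- J. Du, K. Wang, Y.-D. Shen. A tractable approach to ABox abduction over description logic ontologies. *AAAI*, 2014.
- C. Elsenbroich, O. Kutz, U. Sattler. A case for abductive reasoning over ontologies. *OWLED*, 2006.
- P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*, 1997.
- S. Ghilardi, C. Lutz, F. Wolter. Did I damage my ontology? A case for conservative extensions in description logics. *KR*, 2006.
- B. Glimm, C. Lutz, I. Horrocks, U. Sattler. Conjunctive query answering for the description logic SHIQ. *JAIR* 31, 2008.
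- A. Haak, P. Koopmann, Y. Mahmood, A.-Y. Turhan. ABox abduction for inconsistent knowledge bases under repair semantics. arXiv:2605.01341, 2026.
- S. Klarman, U. Endriss, S. Schlobach. ABox abduction in the description logic ALC. *Journal of Automated Reasoning* 46(1), 2011.
- P. Koopmann. Signature-based abduction with fresh individuals and complex concepts for description logics. *IJCAI*, 2021. Extended version: arXiv:2105.00274.
- P. Koopmann, W. Del-Pinto, S. Tourret, R. A. Schmidt. Signature-based abduction for expressive description logics. *KR*, 2020.
- R. I. Soare. *Recursively Enumerable Sets and Degrees.* Springer, 1987.
- S. Tobies. PSPACE reasoning for graded modal logics. *Journal of Logic and Computation* 11(1), 2001.

# Proof Details

## A Shift Systems

*Proof of Lemma 2.* Assume that M has a halting state and a one-way infinite tape, and that input n is written as n−1 ones. Encode configurations as words, attaching the state to the scanned cell. A *start row* for n is # followed by the initial configuration, with at least one blank cell.

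There is a function f that gives the next content of a cell from the cell and its two neighbours. We let f preserve #, so a head that moves onto # disappears. A start row w₁…wₛ then determines an infinite word by

> w₀ = #,  wᵢ₊ₛ = f(wᵢ₋₁,wᵢ,wᵢ₊₁) for i ≥ 1.

This word lists the configurations of M for as long as they fit into s−1 cells, and contains no state afterwards. If it contains a halting state, then M halts on n. If M halts on n, it contains a halting state for all sufficiently large s.

A non-end letter consists of a triple of symbols, a parity, and three flags: *initial* (only with parity 1), *second* and *marked*. Consider the words w₀…wₘ such that

- w₀ = # and w₁…wₛ is a start row for some n,
- wₛ₊₁ = # and s+1 < m, and
- a halting state occurs before position m.

Each gives a word u₁…uₘ of L. For i < m, the letter uᵢ has triple (wᵢ₋₁,wᵢ,wᵢ₊₁) and parity i mod 2. The three flags are set exactly at positions 1, s+1 and n, respectively. The letter uₘ is the end letter of the appropriate parity. The language L is nonempty and effectively regular.

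Let V contain the pairs (p,q) of non-end letters of different parity such that f maps the triple of p to the middle symbol of q, and q is second whenever p is initial.

In a solution, the flags force the shift to be s. Then w₁…wₘ₋₁ obeys the recurrence, so M halts on n = mark(u). Conversely, if M halts on n, a sufficiently large odd s and a sufficiently long prefix of the infinite word give a solution. ∎

## B Literal Minimality in EL

*Proof of Theorem 3.* An instance of the rectangle tiling problem has finitely many tiles, a tile t₀, horizontal and vertical compatibility relations, and sets of tiles Right and Top. It asks for a compatible tiling of some finite rectangle with t₀ at the origin. Tiles from Right must occur exactly in the last column, and tiles from Top exactly in the last row. This is undecidable by the usual encoding of halting computations [van Emde Boas, 1997]. We may assume that horizontally compatible tiles agree on membership in Top, and vertically compatible tiles agree on membership in Right.

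Let Σ contain A, a name T_t for each tile t, and the roles s, x, y, d, z. Let Φ = {R_{t₀}(a)}. Abbreviate ∃z.O by N, and N ⊓ Z ⊓ Ok by G. The KB K contains O(b) and

> A ⊑ ∃s.A,  A ⊑ Z,  ∃s.Z ⊑ Z,  A ⊑ Ok
>
> T_t ⊓ T_{t′} ⊑ Ok for t ≠ t′
>
> ∃ρ₁.∃ρ₂.∃ρ₃.(N ⊓ A) ⊑ Ok for ρ₁ρ₂ρ₃ ∈ {xyd, dxy, dyx}
>
> T_t ⊓ G ⊓ ∃x.R_{t′} ⊓ ∃y.R_{t″} ⊓ ∃x.∃y.(G ⊓ ∃d.G) ⊑ R_t.

In the last line, t′ and t″ range over the permitted right and upper neighbours of t. If t ∈ Right, we omit t′ and the conjuncts that use x. If t ∈ Top, we omit t″ and the conjuncts that use y.

We work in canonical forest models of EL KBs, which satisfy exactly the entailed assertions. Their anonymous elements have no edges to individuals. Thus only individuals satisfy N, and every directed path ending at an individual is asserted.

*From a tiling to a minimal hypothesis.* Let H describe the tiled grid, with a at the origin and fresh individuals elsewhere. It has the horizontal x-edges, the vertical y-edges, and d-edges from (i+1,j+1) to (i,j). For each grid point v, it contains the tile assertion for v, z(v,b) and A(v). Induction from the upper right corner shows that H is a hypothesis.

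Let H′ be a hypothesis with K ∪ H ⊨ H′. Every fact about individuals entailed by K ∪ H′ is also entailed by K ∪ H. Following the derivation of R_{t₀}(a) from the origin therefore shows that K ∪ H′ entails all tile and role assertions of H, and Ok(v) at every grid point v. Each v has only one tile, and every xyd-, dxy- or dyx-path from v to an individual returns to v. So Ok(v) requires A(v). Hence K ∪ H′ ⊨ H, and H is literally minimal.

*From a minimal hypothesis to a tiling.* Let H be literally minimal, and let D be the extension of G in the canonical model of K ∪ H. For X ⊆ D and k ≥ 1, let H(X,k) consist of

- the role assertions of H other than those for s,
- the entailed tile assertions about elements of D,
- A(v) for v ∈ X, and (∃sᵏ.A)(v) for v ∈ D∖X.

Whenever K ∪ H(X,k) entails Ok throughout D, it entails G throughout D. The derivation of R_{t₀}(a) then carries over, and H(X,k) is a hypothesis.

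Let X₀ be the set of elements of D that satisfy A. Since K ⊨ N ⊓ A ⊑ G, every reason for Ok on D is retained in H(X₀,k), which is thus a hypothesis. For all large k it follows from K ∪ H, because every element of D satisfies Z and A ⊑ ∃s.A. By minimality, H(X₀,k+1) and H(X₀,k) are equivalent under K for large k. But for v ∈ D∖X₀, the former does not entail (∃sᵏ.A)(v). Hence X₀ = D.

For v ∈ D, the ABox H(D∖{v},1) follows from K ∪ H and does not entail A(v) under K. By minimality it is not a hypothesis, so it does not entail Ok(v). Consequently:

> (†) Each v ∈ D has at most one tile, and every xyd-, dxy- or dyx-path from v into D ends at v.

For each v that satisfies some R_t, fix the rule application that first derives this fact. It selects successors x(v) and y(v), unless t is in Right or Top, respectively. If both are selected, then y(x(v)) and x(y(v)) are defined by our assumption on the tiles. The rule also provides an xy-successor w ∈ D of v with a d-successor in D. By (†) at v, this d-successor is v. By (†) at w, we obtain y(x(v)) = w = x(y(v)).

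Derivations are well founded, so iterating x from a stops after some number k of steps, and iterating y stops after some number l of steps. By commutation and induction on j, the element yʲ(xⁱ(a)) is defined for all i ≤ k and j ≤ l. Its tile is in Right iff i = k, and in Top iff j = l. These tiles form the required tiling. ∎

## C Consistency with a Large ABox

*Proof of Lemma 10.* We combine type elimination with the counter technique of Tobies [2001]. Express all role restrictions using concepts ≤mR.C, and let δ be the maximal role depth in 𝒜. For 0 ≤ i ≤ δ+1, put

> Sᵢ = sub(𝒯) ∪ {C ∈ sub(𝒜) | C has role depth less than i},

and let i′ = max(i−1,0). If ≤mR.C ∈ Sᵢ, then C ∈ S_{i′}. An *i-type* is a subset of Sᵢ that respects the Boolean operators and the CIs.

A *certificate* has a core, consisting of the classes of a partition of the individuals and role edges between them. A finitely branching tree is attached to each core node, with one possibly inverse role on each edge. Core nodes have level δ+1, and the children of a node of level i have level i′. Each node carries a type of its level. We require that

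1. the core edges and types agree with the assertions in 𝒜, and
2. at a node of level i, a concept ≤mR.C ∈ Sᵢ belongs to the type iff at most m of the node's R-neighbours have C in their type.

A certificate defines a model. Indeed, by induction on C, a node of level i satisfies C ∈ Sᵢ iff C is in its type, because all its neighbours have level at least i′.

Conversely, given a model, take its named elements and the edges between them as the core. At a node representing d, add an R-child for every R-neighbour of d that is not yet represented by an R-neighbour of that node. Copy the types from the model. For each restriction ≤mR.C, keep m+1 of the children that count towards it, or all of them if there are fewer. Discard the children that are not kept for any restriction. This gives a certificate.

Whether a non-core node of level i can be completed to a subtree depends only on its *situation*: its type, the role to its parent, and the parent's type restricted to Sᵢ. To check a situation, guess the children one at a time and check their situations. For each restriction ≤mR.C, maintain a binary counter, capped at m+1, that also counts the parent where appropriate. Finally compare the counters with the type. Apart from the checks for the children, this takes polynomial space.

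At level 0, there are at most 4^size(𝒯) situations per role. We store all of them and repeatedly delete those that cannot be supplied with children from the remaining set. Each such test can be made deterministic by Savitch's theorem. Exactly the completable situations remain.

We then guess the core and its types, and check each core node in the same way, counting its core neighbours in place of a parent. Positive levels are handled recursively, and level 0 by table lookup. The recursion has depth at most δ+2 and uses polynomial space per call. A final application of Savitch's theorem gives the claimed bound. ∎
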